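# What a Greedy Policy Reveals: Functional Noise beyond the Cameron–Martin Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that adds Gaussian process noise to its value function and reveals only the resulting greedy policy. Existing guarantees treat the policy as post-processing of the noisy values. They therefore require neighboring value functions to differ by an element of the reproducing kernel Hilbert space of the noise, which is $H^1$ for the exponential kernel on an interval. We show that the sensitivity of the policy is measured in $H^{3/4}$ instead. The whole policy can thus be private even when the noisy values identify the reward with certainty. For $\alpha$-Hölder value functions with $3/4<\alpha<1$, the necessary and sufficient noise level has order $\ln^{3/2-\alpha}(1/\delta)/\epsilon$. For $\alpha\le 3/4$ no noise level suffices. For Matérn noise of smoothness $\nu<1$ in dimension $d$, the critical exponent drops from $d/2+\nu$ to $(d+\nu)/2$. With the exponential kernel, the policies of ReLU networks can be protected exactly when $d\le2$, and their values only when $d=1$.

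## 1 Introduction

A trained agent can leak the reward function it was trained on. To prevent this in continuous state spaces, Wang and Hegde [WH19] add to each action's value function a Gaussian process with kernel $e^{-\beta|x-y|}$, and let the agent act greedily on the sum. Their analysis measures sensitivity in the reproducing kernel Hilbert space (RKHS) of the noise, the Sobolev space $H^1$. If the noisy values are released, this cannot be weakened. Two value functions whose difference lies outside the RKHS can be told apart without error at any noise level [MRS19].

The attack that motivates their work, inverse reinforcement learning, observes actions. We therefore ask: *which differences between value functions does functional noise hide from an observer who sees the greedy action at every state?* This observer makes infinitely many queries and learns the entire fractal set on which the policy switches. It is not evident that withholding the values changes anything.

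We show that withholding them lowers the required smoothness, and we determine by exactly how much.

| | Noisy values (known) | Greedy policy (this paper) |
|---|---|---|
| Sensitivity norm, exponential kernel, $d=1$ | $H^1$ | $H^{3/4}$ |
| Sensitivity norm, Matérn kernel, $0<\nu<1$ | $H^{d/2+\nu}$ | $H^{(d+\nu)/2}$ |
| Noise for the $C^\alpha$ unit ball, $3/4<\alpha<1$, exponential kernel, $d=1$ | none suffices | $\Theta(\ln^{3/2-\alpha}(1/\delta)/\epsilon)$ |
| ReLU networks protected, exponential kernel | iff $d=1$ | iff $d\le2$ |

The main tool is an integration by parts that charges a wavelet coefficient of the value function only when two actions nearly tie close to its support.

**Related Works.** Hall, Rinaldo and Wasserman [HRW13] introduced the Gaussian process mechanism. Mirshani, Reimherr and Slavković [MRS19] extended it to Banach spaces and proved that the RKHS condition is necessary for releasing the function. They cover nonlinear summaries through post-processing, under the same condition. The usual way to meet the condition is to smooth the function; see [CCSA26] for a recent study of smoothing and privacy.

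In finite dimensions, a noisy argmax is known to be more private than the noisy scores. Papernot et al. [PSM+18] give data-dependent bounds when one score leads by a wide margin. Lebensold, Precup and Balle [LPB24] prove pure privacy for a Gaussian argmax of bounded scores. Paying only for queries that may cross a threshold is also the principle of the sparse vector technique [DR14]. We take our intuition from these works. They use fresh noise for each query, whereas here one sample path answers a continuum of queries and ties do occur.

In probability, Peres and Sousi [PS12] and Antunović et al. [ABPR11] show that particular properties of Brownian motion, such as the absence of isolated zeros, survive every $1/2$-Hölder drift. Our question concerns the full law of the sign process, for which we know of no earlier threshold. Representing a score by a Gaussian divergence, and localizing such a representation near a discontinuity, are ideas from Malliavin calculus [FLL+99, Gob01].

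## 2 Preliminaries

### 2.1 Value Functions and Their Smoothness

The state space is $\mathcal S=[0,1]^d$, there are $m\ge2$ actions, and the discount factor is $\gamma$. A reward function determines a continuous value function $Q=(Q_1,\dots,Q_m):\mathcal S\to\mathbb R^m$, for example the optimal one $Q^*$. Two value functions are *neighbors* if they come from neighboring rewards.

We write $H^t$ for the Sobolev spaces and $C^\alpha$ for the Hölder–Zygmund spaces, with restriction norms on $\mathcal S$. For $0<\alpha<1$, the latter is the usual Hölder space. There is a single extension operator from $\mathcal S$ to $\mathbb R^d$ that is bounded on all these spaces [Ryc99].

Fix a sufficiently smooth tensor Daubechies basis $\{\psi_I\}$ for $\mathbb R^m$-valued functions on $\mathbb R^d$, normalized by $\|\psi_I\|_\infty=1$. An index $I$ of level $j\ge0$ has scale $h_I=2^{-j}$. Its support is taken to be a cube of diameter at most $R_0h_I$. Level $0$ includes the scaling functions, and the higher levels are orthogonal to affine functions. For $0<t,\alpha\le d+1$ we have [Mey92]

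$$
\Big\|\sum c_I\psi_I\Big\|_{H^t(\mathbb R^d)}^2\asymp\sum c_I^2h_I^{d-2t},
\qquad
\Big\|\sum c_I\psi_I\Big\|_{C^\alpha(\mathbb R^d)}\asymp\sup_I|c_I|h_I^{-\alpha}. \tag{1}
$$

To expand a function on $\mathcal S$, we extend it and keep the indices whose supports meet $\mathcal S$.

### 2.2 Differential Privacy and Functional Noise

**Definition 1.** A mechanism with output law $\mu_Q$ is $(\epsilon,\delta)$-differentially private (DP) if $\mu_{Q'}(A)\le e^\epsilon\mu_Q(A)+\delta$ for all neighbors $Q,Q'$ and all events $A$. It is private *on a class* if this holds for every two members of the class.

We also use the Hellinger distance $d_H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$, which dominates total variation.

Fix $\beta>0$ and $0<\nu<1$. Let $K$ be the Matérn correlation on $\mathbb R^d$, whose spectral density is proportional to $(\beta^2+|\xi|^2)^{-\nu-d/2}$. The case $\nu=1/2$ is the exponential kernel $K(x)=e^{-\beta|x|}$. Put

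$$\tau=(d+\nu)/2 .$$

Constants $c,C>0$ depend only on $d,m,\nu,\beta$, and on $\alpha$ where it appears.

Let $g=(g_1,\dots,g_m)$ consist of independent continuous centered Gaussian fields with covariance $K(x-y)$. We use the following standard facts [Ste99, AT07]. The kernel is positive and integrable, and $1-K(x)\asymp|x|^{2\nu}$ on bounded sets. The RKHS $\mathcal H$ of $g$ is $H^{d/2+\nu}(\mathbb R^d)$, with an equivalent norm. On a ball $B$ of radius $O(h)$ with $h\le1$, the oscillation satisfies

$$\mathbb P\big(\operatorname{osc}_B g_a>Ch^\nu(1+t)\big)\le e^{-t^2},\qquad t\ge0. \tag{2}$$

For $\phi\in\mathcal H$, let $W(\phi)$ be the variable in the Gaussian span of $g$ with $\mathbb E[W(\phi)g(x)]=\phi(x)$. Its variance is $\|\phi\|_{\mathcal H}^2$.

**Proposition 2** (Cameron–Martin; see [Bog98]). *For $\phi\in\mathcal H$, the law of $g+\phi$ has density $\exp(W(\phi)-\|\phi\|_{\mathcal H}^2/2)$ with respect to the law of $g$. If $Q-Q'\notin H^{d/2+\nu}(\mathcal S)$, then $Q+\sigma g$ and $Q'+\sigma g$ have mutually singular laws on $\mathcal S$ for every $\sigma$.*

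## 3 Differentially Private Greedy Policies

### 3.1 The Algorithm

The mechanism is the action rule of [WH19], applied to a given value function.

> **Algorithm 1: Greedy Policy with Functional Noise**
>
> 1. **Input:** a value function $Q$ and a noise level $\sigma>0$.
> 2. Draw $g$ once and keep $X=Q+\sigma g$ secret.
> 3. **Output:** the policy $\pi(x)=\arg\max_aX_a(x)$, $x\in\mathcal S$, with ties broken by index.

From now on, $\mu_Q$ is the law of $\pi$ on $\{1,\dots,m\}^{\mathcal S}$ with the product $\sigma$-algebra. Privacy of this law covers any number of adaptive queries.

**Insight into the threshold.** Divide $\mathcal S$ into $h^{-d}$ cubes of side $h$. The noise varies by about $h^\nu$ on each cube, so hiding a bump of height $h^\alpha$ there costs $h^{2\alpha-2\nu}$ in squared sensitivity. The policy can notice the bump only if two actions nearly tie, which happens on a fraction $h^\nu$ of the cubes. This suggests a total cost of $h^{2\alpha-d-\nu}$, which is summable over dyadic scales when $\alpha>\tau$.

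The difficulty is that the noise itself decides where the ties are. A shift confined to those cubes depends on the noise, so Proposition 2 does not apply to it.

### 3.2 Privacy, Efficiency, and Utility of the Algorithm

**Privacy analysis.** Our main result is a Cameron–Martin theorem for the policy.

**Theorem 3.** *Suppose $\|Q\|_{C^\nu},\|Q'\|_{C^\nu}\le L$ and $Q-Q'\in H^\tau$. Then $\mu_Q$ and $\mu_{Q'}$ are mutually absolutely continuous, and*

$$d_H(\mu_Q,\mu_{Q'})\le C\sqrt{1+L/\sigma}\;\frac{\|Q-Q'\|_{H^\tau}}{\sigma}.$$

Three lemmas support the theorem. They localize the score, bound its variance, and show that near ties are rare. In all lemmas we scale to $\sigma=1$.

Let $\operatorname{gap}(x)$ be the largest coordinate of $X(x)$ minus the second largest. For each index $I$, choose $x_I\in\mathcal S\cap\operatorname{supp}\psi_I$ and define

$$
B_I=\{x\in\mathcal S:|x-x_I|\le2R_0h_I\},\qquad
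\rho_I=h_I^{-\nu}\min_{B_I}\operatorname{gap},
$$

$$
E_I=\{\rho_I\le2\},\qquad \chi_I=\min\{1,(2-\rho_I)_+\}.
$$

Thus $E_I$ is the event of a near tie, and $\chi_I\le\mathbf 1_{E_I}$ is a $2h_I^{-\nu}$-Lipschitz function of $X$ in the supremum norm. Let $\partial_J$ denote differentiation in the direction $\psi_J$. The derivatives $\partial_J\chi_I$ exist almost surely. For a finite sum $f=\sum c_I\psi_I$, set

$$Z_f=\sum_Ic_I\big(\chi_IW(\psi_I)-\partial_I\chi_I\big).$$

**Lemma 4.** *For every policy event $A$,*

$$\frac{d}{dt}\mu_{Q+tf}(A)\Big|_{t=0}=\mathbb E[\mathbf 1_A(\pi)W(f)]=\mathbb E[\mathbf 1_A(\pi)Z_f].$$

**Lemma 5.** $\ \mathbb EZ_f^2\le C\sum_Ic_I^2h_I^{-2\nu}\,\mathbb P(E_I)$.

**Lemma 6.** $\ \mathbb P(E_I)\le C(1+\|Q\|_{C^\nu})h_I^\nu$.

The proofs are in Appendix A.

*Proof of Theorem 3.* Take $\sigma=1$ and expand $Q'-Q=\sum c_I\psi_I$. Let $f_n$ be the sum of the levels up to $n$, with $f_{-1}=0$. By (1), $\|f_n\|_{C^\nu}\le CL$ and $f_n\to Q'-Q$ uniformly. Since $d-2\tau=-\nu$, we also have

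$$\sum_I c_I^2h_I^{-\nu}\le C\|Q-Q'\|_{H^\tau}^2 .$$

Fix $n<n'$ and a finite set $F$ of states. For $0\le t\le1$, let $P_t(w)>0$ be the probability that $\pi|_F=w$ under the value function $Q+f_n+t(f_{n'}-f_n)$. Apply Lemmas 4–6 at this value function. With Cauchy–Schwarz they give

$$\sum_w\frac{P_t'(w)^2}{P_t(w)}\le\mathbb EZ_{f_{n'}-f_n}^2\le C(1+L)\sum_{h_I<2^{-n}}c_I^2h_I^{-\nu}.$$

The left side is four times the squared $\ell^2$ speed of $\sqrt{P_t}$. Integrate in $t$ and let $n'\to\infty$, which is allowed because a tie at a fixed state has probability zero. By martingale convergence, the Hellinger distance is the supremum of the distances between finite marginals. Hence

$$d_H(\mu_{Q+f_n},\mu_{Q'})^2\le C(1+L)\sum_{h_I<2^{-n}}c_I^2h_I^{-\nu}.$$

The case $n=-1$ is the stated inequality. As $n\to\infty$, the laws $\mu_{Q+f_n}$ converge to $\mu_{Q'}$ in total variation. Each is absolutely continuous with respect to $\mu_Q$ by Proposition 2, so the limit is too. Exchanging $Q$ and $Q'$ finishes the proof. ∎

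**Sharpness.** The norm in Theorem 3 is optimal in every direction, and privacy already fails at the critical Hölder exponent. Define

$$\mathcal E=\iint_{\mathcal S^2}\big(1-K(x-y)^2\big)^{-1/2}dx\,dy,$$

which is finite because $\nu<d$.

**Theorem 7.** *Let $m=2$.*

*(a) For every continuous $f:\mathcal S\to\mathbb R$,*

$$\liminf_{t\downarrow0}\ t^{-1}d_H(\mu_{(tf,0)},\mu_0)\ge c\|f\|_{H^\tau}/\sigma,$$

*where the norm is infinite if $f\notin H^\tau$.*

*(b) Let $\alpha,\Delta>0$ and consider the class $\{\|Q\|_{C^\alpha}\le\Delta\}$. If $\alpha>\tau$, Algorithm 1 is $(0,\delta)$-DP on this class whenever $\sigma\ge C\Delta/\delta$. If $\alpha\le\tau$, it is not $(\epsilon,\delta)$-DP on this class for any $\sigma$, any finite $\epsilon$, and any $\delta<1/\mathcal E$.*

The positive half of (b) follows from Theorem 3 and the embedding $C^\alpha\subset H^\tau\cap C^\nu$. The rest is proved in Appendix C. For the kernel of [WH19],

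$$\mathcal E\le1+2\int_0^\infty\big((1-e^{-2\beta t})^{-1/2}-1\big)dt=1+\frac{2\ln2}{\beta},$$

so for large $\beta$ the failure is almost total.

**Noise level.** For that kernel we also find the exact dependence on $\epsilon$ and $\delta$. The familiar factor $\sqrt{\ln(1/\delta)}$ becomes a power of the logarithm that depends on the smoothness.

**Theorem 8.** *Let $d=1$, $\nu=1/2$, $3/4<\alpha<1$, $0<\epsilon\le1$ and $0<\delta\le1/2$.*

*(a) Suppose all value functions satisfy $\|Q\|_{C^{1/2}}\le L$, and neighbors satisfy $\|Q-Q'\|_{C^\alpha}\le\Delta$. Then Algorithm 1 is $(\epsilon,\delta)$-DP provided that*

$$\sigma\ge C\sqrt{1+L/\sigma}\;\Delta\ln^{3/2-\alpha}(1/\delta)/\epsilon .$$

*(b) Suppose $m=2$, $\delta\le c\epsilon$, and Algorithm 1 is $(\epsilon,\delta)$-DP on $\{\|Q\|_{C^\alpha}\le\Delta\}$. Then $\sigma\ge c\Delta\ln^{3/2-\alpha}(\epsilon/\delta)/\epsilon$.*

*Hence, for $m=2$ and $\delta\le c\epsilon^2$, the least sufficient noise on this class is $\Theta(\Delta\ln^{3/2-\alpha}(1/\delta)/\epsilon)$.*

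Part (b) is proved in Appendix C. Part (a) uses two higher-moment bounds, proved in Appendix B. In both, $\mathcal D$ is a set of indices of one level $j$, $h=2^{-j}$, $N=\sum_{I\in\mathcal D}\mathbf 1_{E_I}$, and $p\ge2$ is an integer.

**Lemma 9.** *If $f=\sum_{I\in\mathcal D}c_I\psi_I$ with $|c_I|\le\theta h^\nu$, then $\|Z_f\|_p\le C\theta\big(p+\sqrt{p\|N\|_p}\big)$.*

**Lemma 10.** *Let $\nu=1/2$ and $1+\|Q\|_{C^{1/2}}\le\Lambda$. If $d=1$, then $\|N\|_p\le C(p+\Lambda\sqrt{p/h})$. If $d=2$ and all supports in $\mathcal D$ meet one line, then $\|N\|_p\le C\Lambda p\sqrt{(j+1)/h}$.*

*Proof of Theorem 8(a).* Scale to $\sigma=1$, so that $\Delta\le1$. Put $\Lambda=1+L$ and $p=\lceil\ln(1/\delta)\rceil+1$. Expand $Q'-Q=\sum_jf^{(j)}$ by levels, with coefficients $|c_I|\le C\Delta h_I^\alpha$. Travel from $Q$ to $Q'$ by adding one level at a time along straight segments. Every value function on this path has $C^{1/2}$ norm at most $C\Lambda$.

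Let $A$ depend on finitely many states, and let $P_t$ be its probability along segment $j$. Lemma 4 and Hölder's inequality give $|P_t'|\le\kappa_jP_t^{1-1/p}$. Here $\kappa_j$ is the supremum along the segment of $\min\{\|W(f^{(j)})\|_p,\|Z_{f^{(j)}}\|_p\}$. Integrating and summing,

$$\big|\mu_{Q'}(A)^{1/p}-\mu_Q(A)^{1/p}\big|\le\kappa/p,\qquad\kappa=\sum_j\kappa_j. \tag{3}$$

By approximation, (3) holds for all events.

Suppose $\kappa\le\epsilon/(2e)$. If $\mu_{Q'}(A)>\delta$, then $\mu_{Q'}(A)^{1/p}\ge1/e$, and (3) yields

$$\mu_Q(A)\ge(1-e\kappa/p)^p\mu_{Q'}(A)\ge(1-\epsilon/2)\mu_{Q'}(A)\ge e^{-\epsilon}\mu_{Q'}(A).$$

So the condition $\kappa\le\epsilon/(2e)$ implies $(\epsilon,\delta)$-DP.

It remains to bound $\kappa$. At scales $h>1/p$, the Gaussian score and (1) give

$$\kappa_j\le C\sqrt p\,\|f^{(j)}\|_{\mathcal H}\le C\Delta\sqrt p\,h^{\alpha-1}.$$

At scales $h\le1/p$, Lemmas 9 and 10 with $\theta=C\Delta h^{\alpha-1/2}$ give

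$$\kappa_j\le C\sqrt\Lambda\,\Delta\,p^{3/4}h^{\alpha-3/4}.$$

Both geometric series are dominated by their terms at $h\asymp1/p$. Thus $\kappa\le C\sqrt\Lambda\,\Delta p^{3/2-\alpha}$, which is at most $\epsilon/(2e)$ under the hypothesis. ∎

**Time complexity.** For the exponential kernel on an interval, the noise is Markov. As observed in [WH19], it can be sampled on demand from the two nearest stored values. With a balanced search tree, $n$ queries take $O(n\ln n)$ operations in addition to the evaluations of $Q$.

**Utility analysis.** If $Q=Q^*$, the chosen action loses at most $2\sigma\|g\|_\infty$ in $Q^*$-value at each state. Summing along a trajectory as in [SY94] and using (2) gives $\mathbb E\|V^*-V^\pi\|_\infty\le C\sigma/(1-\gamma)$, where $V^*$ and $V^\pi$ are the optimal and attained state values.

### 3.3 Discussion

**Brownian motion.** By Girsanov's theorem, Brownian motion $B$ on $[1,2]$ is equivalent in law to a stationary Ornstein–Uhlenbeck process with the same volatility. Theorem 3 therefore shows that, on this interval, $\operatorname{sign}(B+f)$ and $\operatorname{sign}B$ share all almost sure properties whenever $f\in H^{3/4}\cap C^{1/2}$.

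**Scope.** The results concern one released policy. They do not cover a training loop that feeds the noisy values back into learning. The lower bounds concern Algorithm 1 with a given kernel, and do not exclude mechanisms that first smooth $Q$. Theorem 7 identifies the sensitivity norm and the threshold for classes. It does not say that every individual difference outside $H^\tau$ is detectable. For $d\ge2$ we treat isotropic kernels, and the Manhattan-distance kernel suggested in [WH19] remains open.

## 4 Examples

**Smooth rewards with rough values.** Let $d=1$ and $\nu=1/2$. Suppose each action moves the state by a $\lambda$-Lipschitz map, and rewards are $1$-Lipschitz and bounded by $1$. Comparing the same action sequence from two starting states gives, for $\alpha\le1$ with $\gamma\lambda^\alpha<1$,

$$|Q_a^*(x)-Q_a^*(y)|\le\sum_{k\ge0}\gamma^k\min\{2,\lambda^k|x-y|\}\le\frac{2|x-y|^\alpha}{1-\gamma\lambda^\alpha}.$$

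Theorem 8 thus protects all such rewards whenever $\gamma\lambda^{3/4}<1$.

The values need not be protected. Let action 1 apply the tent map $x\mapsto1-|2x-1|$ and pay $(1+\cos\pi x)/4$. Always taking this action earns

$$w(x)=\frac14\sum_{k\ge0}\gamma^k\big(1+\cos(2^k\pi x)\big).$$

Let action 2 pay nothing and move to a fixed minimizer of $w$. The Bellman equation gives $Q^*=(w,\gamma\min w)$, while the neighboring zero reward gives $Q^*=0$. We have $w\in H^1$ only if $\gamma<1/2$. So for $1/2\le\gamma<2^{-3/4}$, the noisy values distinguish the two rewards with certainty at every noise level. The policy meets any target $\epsilon,\delta>0$ at a finite noise level.

**ReLU networks.** Take the exponential kernel. For $d=1$, ReLU networks lie in the RKHS [WH19]. For $d\ge2$, the single neuron $(x_1-\frac12)_+$ does not, because its derivative has a jump and so lies outside $H^{1/2}$. The policy gains exactly one dimension.

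**Theorem 11.** *(a) Let $d=2$, $\nu=1/2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose all value functions satisfy $\|Q\|_{C^{1/2}}\le L$. Suppose each difference of neighbors extends to a continuous $f:\mathbb R^2\to\mathbb R^m$ with $|f(0)|+\operatorname{Lip}f\le\Delta$ that is affine on each cell of some arrangement of $\ell\ge1$ lines. Then Algorithm 1 is $(\epsilon,\delta)$-DP provided that*

$$\sigma\ge C\sqrt{\ell(1+L/\sigma)}\;\Delta\ln(1/\delta)/\epsilon .$$

*(b) Let $d\ge3$, $m=2$ and $0<\nu<1$. Suppose $0$ and $(\Delta(x_1-\frac12)_+,0)$ are neighbors for some $\Delta>0$. Then Algorithm 1 is not $(\epsilon,\delta)$-DP for any $\sigma$, any finite $\epsilon$, and any $\delta<c$.*

In (a) the lines may depend on the pair. The result therefore covers every fixed ReLU architecture with bounded parameters, at any depth.

*Proof of (a).* Scale to $\sigma=1$ and put $\Lambda=1+L$. Multiply $f$ by a smooth cutoff that equals $1$ on all supports meeting $\mathcal S$, and expand it. Then $|c_I|\le C\Delta h_I$. Above level $0$, a coefficient vanishes unless its support meets one of the lines.

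Follow the proof of Theorem 8(a), with the same $p$. We have $\kappa_0\le C\Delta\sqrt p$. For $j\ge1$, apply Lemma 10 to each line and then Lemma 9 with $\theta=C\Delta\sqrt h$. This gives

$$\kappa_j\le C\Delta\sqrt{\ell\Lambda}\;p\,(j+1)^{1/4}2^{-j/4}.$$

Hence $\kappa\le C\Delta\sqrt{\ell\Lambda}\,p\le\epsilon/(2e)$. ∎

Part (b) is proved in Appendix C.

## 5 Conclusion

A greedy policy under Matérn noise has its own sensitivity norm, $H^{(d+\nu)/2}$, which is strictly weaker than the RKHS norm. Functional noise therefore protects policies in settings where it gives the values no protection, including some smooth-reward control problems and planar ReLU networks. For the exponential kernel on an interval, we determined the required noise up to constant factors. The optimal power of $\ln(1/\delta)$ in higher dimensions remains open.

## A Proofs of Lemma 4, Lemma 5 and Lemma 6

*Proof of Lemma 4.* The first equality follows by differentiating the density in Proposition 2. By linearity, it suffices to prove the second for $f=\psi_I$.

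Write $g=\zeta\psi_I+g^\perp$, where $\zeta=W(\psi_I)/\|\psi_I\|_{\mathcal H}^2$ is independent of $g^\perp$. Fix $g^\perp$ and vary $\zeta$. Where $\rho_I>0$, the best action leads by a uniformly positive margin on $B_I$. Since $\psi_I$ vanishes on $\mathcal S\setminus B_I$, the whole policy is locally constant in $\zeta$ there. Where $\rho_I<1$, the factor $1-\chi_I$ vanishes.

These two open sets cover the line. Therefore $\mathbf 1_A(\pi)(1-\chi_I)$ is Lipschitz in $\zeta$, with derivative $-\mathbf 1_A(\pi)\partial_I\chi_I$. Gaussian integration by parts gives

$$\mathbb E[\mathbf 1_A(\pi)(1-\chi_I)W(\psi_I)]=-\mathbb E[\mathbf 1_A(\pi)\partial_I\chi_I],$$

which rearranges to the claim. ∎

*Proof of Lemma 5.* Let $\mathcal V\subset\mathcal H$ be the span of the wavelets in $f$. Write $g=z+g^\perp$, where $z$ is a standard Gaussian vector in $\mathcal V$ independent of $g^\perp$. Given $g^\perp$, the map

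$$u(z)=\sum_Ic_I\chi_I\psi_I$$

is a bounded Lipschitz vector field on $\mathcal V$. In the wavelet basis its derivative is the matrix $M_{IJ}=c_I\partial_J\chi_I$. Thus $Z_f=\langle z,u\rangle_{\mathcal H}-\operatorname{tr}M$ is its Gaussian divergence. The variance formula for divergences [Nua06, §1.3] states that

$$\mathbb EZ_f^2=\mathbb E\|u\|_{\mathcal H}^2+\mathbb E\sum_{I,J}M_{IJ}M_{JI}.$$

By (1), $\|u\|_{\mathcal H}^2\le C\sum c_I^2h_I^{-2\nu}\mathbf 1_{E_I}$.

For the second term, we show that only comparable scales interact. The entry $M_{IJ}$ vanishes unless $1\le\rho_I\le2$ and $\operatorname{supp}\psi_J$ meets $B_I$. Suppose $M_{IJ}M_{JI}\ne0$ and $h_J\le h_I/4$. Since $B_J$ meets $\operatorname{supp}\psi_I$, all its points are within $R_0h_I+4R_0h_J\le2R_0h_I$ of $x_I$. Hence $B_J\subset B_I$, and

$$h_I^\nu\le\min_{B_I}\operatorname{gap}\le\min_{B_J}\operatorname{gap}\le2h_J^\nu .$$

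So interacting indices always have scale ratio at most $\max\{4,2^{1/\nu}\}$, and they lie within distance $Ch_I$. Each index thus has at most $C$ partners. Summing the bound

$$|M_{IJ}M_{JI}|\le C\big(c_I^2h_I^{-2\nu}\mathbf 1_{E_I}+c_J^2h_J^{-2\nu}\mathbf 1_{E_J}\big)$$

over these pairs completes the proof. ∎

*Proof of Lemma 6.* On $E_I$, some difference $Y=X_a-X_b$ with $a\ne b$ satisfies

$$|Y(x_I)|\le2h_I^\nu+\operatorname{osc}_{B_I}Y. \tag{4}$$

Fix $a$ and $b$. Choose $\phi\in\mathcal H$ whose $a$-th coordinate equals $1$ on $\mathcal S$ and whose other coordinates vanish. Decompose $g=\zeta\phi+g^\perp$ as before. Given $g^\perp$, the oscillation in (4) is fixed, and $Y(x_I)$ has density at most $C$. So (4) has probability at most $C(h_I^\nu+\mathbb E\operatorname{osc}_{B_I}Y)$. Apply (2) and sum over the pairs $a,b$. ∎

## B Proofs of Lemma 9 and Lemma 10

*Proof of Lemma 9.* Keep the notation from the proof of Lemma 5. Now $|M_{IJ}|\le C\theta\mathbf 1_{E_I}$, and each row and column has at most $C$ nonzero entries. Consequently

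$$\|M\|_{\rm op}\le C\theta,\qquad\|M\|_F^2+\|u\|_{\mathcal H}^2\le C\theta^2N.$$

For $|t|\le c/\theta$, the map $tu$ is $\frac12$-Lipschitz in the Euclidean norm of the wavelet coefficients. Then $z\mapsto z-tu(z)$ is a bi-Lipschitz bijection of $\mathcal V$, and a change of variables gives

$$1=\mathbb E\Big[\det(\mathrm{Id}-tM)\exp\big(t\langle z,u\rangle_{\mathcal H}-t^2\|u\|_{\mathcal H}^2/2\big)\Big].$$

The power series of the logarithm shows that $\ln\det(\mathrm{Id}-tM)\ge-t\operatorname{tr}M-t^2\|M\|_F^2$. Using both signs of $t$, we get

$$\mathbb E\exp\big(t|Z_f|-Ct^2\theta^2N\big)\le2,\qquad0<t\le c/\theta.$$

The positive part of the exponent therefore has $L^p$ norm at most $Cp$. It follows that

$$\|Z_f\|_p\le Cp/t+Ct\theta^2\|N\|_p.$$

Choose $t=c\theta^{-1}\min\{1,\sqrt{p/\|N\|_p}\}$. ∎

*Proof of Lemma 10.* We begin with a moment computation of the kind used for local times. Let $F_1,\dots,F_n$ be events adapted to a filtration $(\mathcal F_k)$, with $\mathcal F_0$ trivial. Assume

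$$\mathbb P(F_k\mid\mathcal F_i)\le\vartheta(k-i)^{-1/2},\qquad0\le i<k\le n. \tag{5}$$

Put $N'=\sum_k\mathbf 1_{F_k}$ and $k_0=0$. Then

$$
\mathbb E\binom{N'}p\le\vartheta^p\sum_{0<k_1<\dots<k_p\le n}\ \prod_{i=1}^p(k_i-k_{i-1})^{-1/2}
\le\Big(e\vartheta\sum_{k\ge1}k^{-1/2}e^{-pk/n}\Big)^p\le\big(C\vartheta\sqrt{n/p}\big)^p.
$$

Since $(N'/p)^p\le\binom{N'}p$ when $N'\ge p$, we obtain

$$\|N'\|_p\le p+C\vartheta\sqrt{np}. \tag{6}$$

It suffices to count near ties for each pair of actions separately. Write $Y=X_a-X_b=q+\sqrt2\,G$, where $q=Q_a-Q_b$ and $G$ has covariance $K$.

*Case $d=1$.* Split the intervals $B_I$ into at most $C$ families, so that the intervals in each family are at least $h$ apart. List one family from left to right as $B_1,\dots,B_n$, where $n\le C/h$. Let $F_k=\{\min_{B_k}|Y|\le2\sqrt h\}$, and let $\mathcal F_k$ be the history of $G$ up to the right end of $B_k$.

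Let $x$ be the left end of $B_k$. The Ornstein–Uhlenbeck process satisfies $G(x+t)=e^{-\beta t}(G(x)+U_t)$. Here $U$ is a Gaussian martingale independent of the history up to $x$, and $\mathbb E\sup_{t\le Ch}|U_t|\le C\sqrt h$. On $B_k$ we have $|e^{\beta t}q(x+t)-q(x)|\le C\Lambda\sqrt h$. So $F_k$ implies

$$|Y(x)|\le C\Lambda\sqrt h+\sqrt2\sup_{t\le Ch}|U_t|.$$

Given $\mathcal F_i$, the variable $Y(x)$ is Gaussian, independent of $U$, with variance at least $c(k-i)h$. This proves (5) with $\vartheta=C\Lambda$, and (6) gives the claim.

*Case $d=2$.* There are at most $C/h$ indices. By (2), outside an event of probability at most $h^p$, every $g_a$ oscillates by at most $C\sqrt{hp(j+1)}$ on each ball of radius $2R_0h$ about a point $x_I$, $I\in\mathcal D$. The exceptional event contributes at most $C$ to $\|N\|_p$.

Choose $y_I\in\operatorname{supp}\psi_I$ on the line. Off the exceptional event, a near tie of $a$ and $b$ in $B_I$ implies

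$$|q(x_I)+\sqrt2\,G(y_I)|\le C\Lambda\sqrt{hp(j+1)}. \tag{7}$$

Along the line, $G$ is an Ornstein–Uhlenbeck process. Split the points $y_I$ into at most $C$ families that are $h$-separated, and order each along the line. The same conditional variance bound shows that the events (7) satisfy (5) with $\vartheta=C\Lambda\sqrt{p(j+1)}$. Apply (6). ∎

## C Proofs of the Lower Bounds

**Notation for this section.** We have $m=2$ and scale to $\sigma=1/\sqrt2$. The policy of $(f,0)$ is then encoded by $S_f=\operatorname{sign}(G+f)$, where $G=(g_1-g_2)/\sqrt2$ has covariance $K$. For $\phi$ continuous on $\mathcal S$ and extended by zero, put

$$T_f(\phi)=\int_{\mathcal S}S_f\,\phi .$$

The zero set of $G+f$ is almost surely Lebesgue null. So this integral is almost surely a limit of Riemann sums, and is a statistic of the policy. We write $\Phi$ for the standard normal distribution function. We also use the second moment inequality

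$$\mathbb P(V>t)\ge(\mathbb EV-t)^2/\mathbb EV^2,\qquad0\le t<\mathbb EV. \tag{8}$$

**Claim 12.** *(a) $\mathbb ET_0(\phi)^2\le C\int|\hat\phi(\xi)|^2(1+|\xi|)^{-2\tau}d\xi$.*

*(b) For continuous $q$ and $w$, the variable $V=T_{q+w}(\phi)-T_q(\phi)$ satisfies*

$$\mathbb EV=2\int\phi\,\big(\Phi(q+w)-\Phi(q)\big),\qquad
\mathbb EV^2\le\frac2\pi\iint\frac{|\phi w|(x)\,|\phi w|(y)}{\sqrt{1-K(x-y)^2}}\,dx\,dy .$$

*Proof.* (a) The stationary field $\operatorname{sign}G$ has covariance $\frac2\pi\arcsin K$. This function is integrable and is a convex combination of powers of $K$. Its spectral density $\varrho$ is therefore bounded, and is a mixture of convolution powers of the Matérn density. Convolution preserves the class of nonnegative radially nonincreasing functions, so $\varrho$ belongs to that class.

For $|y|\le1$,

$$\int(1-\cos\xi\cdot y)\varrho(\xi)\,d\xi=\tfrac2\pi\arccos K(y)\le C|y|^\nu .$$

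Averaging over $|y|\le1/R$ gives $\int_{|\xi|\ge R}\varrho\le CR^{-\nu}$ for $R\ge1$. Monotonicity then gives $\varrho(\xi)\le C(1+|\xi|)^{-d-\nu}$, as required.

(b) The formula for the mean is immediate. The two signs differ at $x$ only if $G(x)$ lies in a fixed interval of length $|w(x)|$, and then they differ by $2$. The density of $(G(x),G(y))$ is at most $\big(2\pi\sqrt{1-K(x-y)^2}\big)^{-1}$. ∎

*Proof of Theorem 7(a).* By Cauchy–Schwarz,

$$|\mathbb ET_{tf}(\phi)-\mathbb ET_0(\phi)|\le d_H(\mu_{(tf,0)},\mu_0)\big(\|T_{tf}(\phi)\|_2+\|T_0(\phi)\|_2\big).$$

Divide by $t$ and let $t\downarrow0$. By Claim 12, the lower limit in the theorem is at least $c|\int f\phi|/\|\phi\|_{H^{-\tau}(\mathbb R^d)}$. By the Hahn–Banach theorem, the supremum of $|\int f\phi|/\|\phi\|_{H^{-\tau}(\mathbb R^d)}$ over $\phi\in C_c^\infty((0,1)^d)$ is $\|f\|_{H^\tau(\mathcal S)}$. ∎

*Proof of Theorem 7(b), negative half.* It suffices to treat $\alpha=\tau$. We plant a weak signal at each of $n$ widely separated frequencies and average the resulting tests.

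First we find frequencies at which the sign field has little energy. Let $\|q\|_{C^\nu}\le1$. The proof of Lemma 6 gives $\mathbb P(S_q(x)\ne S_q(y))\le C|x-y|^\nu$. Extend $S_q$ periodically. Points that wrap around under a shift by $y$ have measure $O(|y|)$, so

$$\mathbb E\|S_q(\cdot+y)-S_q\|_{L^2(\mathcal S)}^2\le C|y|^\nu,\qquad |y|\le1 .$$

Parseval's identity and averaging over $|y|\le1/R$ give, for $R\ge1$,

$$\sum_{k\in\mathbb Z^d,\ |k|\ge R}\mathbb E|\hat S_q(k)|^2\le CR^{-\nu}. \tag{9}$$

Fix $n$ and a small $\eta>0$. Let $\omega_1,\dots,\omega_n$ be uniform random signs, independent of each other and of $G$. Expectations below include these signs. For deterministic nonzero frequencies $k_j\in\mathbb Z^d$, define

$$e_j(x)=\sqrt2\cos(2\pi k_j\cdot x),\qquad a_j=\eta|k_j|^{-\tau},\qquad f_j=\sum_{i\le j}\omega_ia_ie_i .$$

We choose the frequencies in order so that:

1. $|k_j|\ge2|k_{j-1}|$ and $a_j\le a_{j-1}/(2n)$ for $j\ge2$;
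2. $\iint e_j(x)^2e_j(y)^2(1-K(x-y)^2)^{-1/2}dx\,dy\le\mathcal E+1/n$;
3. $\mathbb ET_0(e_j)^2+\mathbb ET_{f_{j-1}}(e_j)^2\le C|k_j|^{-2\tau}$.

Condition 1 makes the sums lacunary, so $\|f_j\|_{C^\tau}\le C\eta$. For small $\eta$, they lie in the given class and satisfy (9). Conditions 1 and 2 hold for all large $|k_j|$, the second by the Riemann–Lebesgue lemma. Every large shell $R\le|k|\le2R$ has at least $cR^d$ points. By (9), averaged over the signs, one of these points satisfies condition 3.

Consider the statistic $\Theta_f=\frac1n\sum_j\omega_ja_j^{-1}T_f(e_j)$. Orthogonality of the signs gives $\mathbb E\Theta_0^2\le C/(\eta^2n)$. To analyze $\Theta_{f_n}$, split its $j$-th term according to

$$T_{f_n}=T_{f_{j-1}}+(T_{f_j}-T_{f_{j-1}})+(T_{f_n}-T_{f_j}).$$

The first parts are martingale differences in the signs, so their average has second moment at most $C/(\eta^2n)$. The third parts have $L^2$ norm at most $C/n$, by Claim 12(b) and $\sum_{i>j}a_i\le a_j/n$. By Claim 12(b) and condition 2, each middle part $V$ satisfies

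$$\mathbb EV\ge\sqrt{2/\pi}\,e^{-C\eta^2},\qquad\mathbb EV^2\le\tfrac2\pi(\mathcal E+1/n),$$

and so does their average.

Fix a small $t>0$. As $n\to\infty$, we have $\mathbb P(\Theta_0>t)\to0$, while (8) gives

$$\liminf_{n}\ \mathbb P(\Theta_{f_n}>t)\ge\frac{(\sqrt{2/\pi}\,e^{-C\eta^2}-2t)^2}{(2/\pi)\,\mathcal E}.$$

Apply Definition 1 for each choice of signs and average. This shows that $\delta$ is at least the right side. Letting $t,\eta\to0$ gives $\delta\ge1/\mathcal E$. ∎

*Proof of Theorem 8(b).* We test whether the policy alternates on a grid. For $n\ge2$ and $b\ge0$, let $f(x)=b\cos(\pi nx)$, so that $\|f\|_{C^\alpha}\le Cbn^\alpha$. Put $Y_k=(-1)^kG(k/n)$ for $1\le k\le n$. The event that $S_f(k/n)=(-1)^k$ for all $k$ has probability

$$P(b)=\mathbb P(Y_k>-b\text{ for all }k).$$

The sequence satisfies $Y_{k+1}=-e^{-\beta/n}Y_k+v\zeta_k$, with independent standard normal $\zeta_k$ and $v^2=1-e^{-2\beta/n}\asymp1/n$. From any point of $(0,v)$, the next term lies in $(0,v)$ with probability at least $c$. Therefore $P(0)\ge e^{-C_1n}$ for a constant $C_1$.

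The density of $Y$ is at most $v^{-n}$. The simplex $\{y>0,\ \sum y_k\le\eta nv\}$ has volume at most $(e\eta v)^n$. For a small constant $\eta$, its probability is thus at most $P(0)/2$. It follows that

$$\mathbb E\Big[\sum_kY_k\ \Big|\ Y>0\Big]\ge\eta nv/2 .$$

The precision matrix $\Gamma$ of $Y$ is tridiagonal. Its off-diagonal entries are $e^{-\beta/n}v^{-2}$ and its diagonal entries lie in $[v^{-2},2v^{-2}]$. So its row sums lie in $[v^{-2},4v^{-2}]$. By Jensen's inequality, for $b\le\eta v/8$,

$$
\ln\frac{P(b)}{P(0)}=\ln\mathbb E\Big[e^{\,b\mathbf 1^T\Gamma Y-b^2\mathbf 1^T\Gamma\mathbf 1/2}\ \Big|\ Y>0\Big]
\ge\frac{\eta nb}{2v}-\frac{2nb^2}{v^2}\ge\frac{\eta nb}{4v}.
$$

Take $n=\lfloor\ln(\epsilon/\delta)/C_1\rfloor$ and $b=\min\{c\Delta n^{-\alpha},\eta v/8\}$. Then $\delta\le\epsilon P(0)$, so privacy implies $P(b)\le e^{2\epsilon}P(0)$. Hence

$$2\epsilon\ge\min\{c\Delta n^{3/2-\alpha},\ \eta^2n/32\}.$$

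When $\delta/\epsilon$ is below a small constant, the second term exceeds $2$, so the first is at most $2\epsilon$. Undoing the scaling gives the theorem. ∎

*Proof of Theorem 11(b).* Let $f=\Delta(x_1-\frac12)_+$. Choose $b\in C_c^\infty(-1,1)$ with $b^{(2d-2)}(0)=1$, and put $\varphi=b^{(2d)}$. Then $\int\varphi(t)t_+\,dt=1$, and $\hat\varphi$ vanishes to order at least $2d$ at the origin. For small $h$, define on $\mathcal S$

$$\phi_h(x)=h^{-2}\varphi\big((x_1-\tfrac12)/h\big).$$

By Claim 12(a) and Plancherel's theorem in the other $d-1$ variables,

$$\mathbb ET_0(\phi_h)^2\le Ch^{-2}\int|\hat\varphi(h\xi_1)|^2|\xi_1|^{-2\tau}d\xi_1\le Ch^{d+\nu-3}.$$

This tends to zero as $h\to0$, because $d\ge3$.

Let $V=T_f(\phi_h)-T_0(\phi_h)$. Claim 12(b) gives $\mathbb EV\to\sqrt{2/\pi}\,\Delta$. The function $|\phi_hf|$ is at most $C\Delta/h$ and is supported on a slab of width $h$. Since $\nu<d-1$, Claim 12(b) also gives $\mathbb EV^2\le C\Delta^2$.

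By (8), $\mathbb P(V>\Delta/2)\ge c$ for small $h$. Therefore

$$\liminf_{h\to0}\mathbb P\big(T_f(\phi_h)>\Delta/4\big)\ge c,\qquad\lim_{h\to0}\mathbb P\big(T_0(\phi_h)>\Delta/4\big)=0.$$

Definition 1 now forces $\delta\ge c$, and this constant does not depend on $\Delta$ or $\sigma$. ∎
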